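# Optimal Noise for Compressive Learning under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how much noise is needed to release a sketch of $m$ random Fourier features with pure $\varepsilon$-differential privacy. The sharply calibrated Laplace mechanism of Chatalic et al. adds noise of expected squared norm $8m^3/\varepsilon^2$. For records in a $d$-dimensional ball of radius $R$, we lower this to $(4+o(1))\,m^2d\log R/\varepsilon^2$. The noise is a Gaussian vector plus the sketch of a geometric number of random decoy records. It is private for every choice of frequencies, and drawing it costs about as much as sketching one record. For Gaussian frequencies in high dimension, the constant $4$ is optimal among additive noises and the order is optimal among all mechanisms. When only $r$ features are computed per record, the optimal noise gains a term of order $m^3/(r\varepsilon)$, which identifies when subsampling is free.

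## 1 Introduction

Compressive learning replaces a dataset by the sum of $m$ random features of its records, and fits centroids or mixture models to this one vector. A single private release of the sum then protects every later analysis.

Chatalic et al. [2, Lemmas 7 and 18] determined exactly how much Laplace noise this requires for Fourier features on $\mathbb R^d$. The scale is $\sqrt2m/\varepsilon$, even if each record contributes only $r$ random features. The noise then has *energy* (expected squared norm) $8m^3/\varepsilon^2$. They remark that a bounded domain might allow an improvement. Laplace noise can gain at most a factor $2$ in this way, since every feature vector has $L^1$ norm at least $m$. We show that a different noise gains a factor of order $m/(d\log R)$. For $k$-means, where $m$ is typically proportional to $kd$, this is of order $k/\log R$.

**Summary of contributions.** Write $\Lambda=d\log R$.

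- We introduce **decoy noise**, which is Gaussian with high probability and yet purely private. It has an explicit calibration and is sampled in expected time $O(md)$ (Theorems 1 and 2).
- We prove that its energy $(4+o(1))m^2\Lambda/\varepsilon^2$ has the **optimal leading constant** among additive noises, and the optimal order among all mechanisms (Theorem 3).
- We determine the **cost of feature subsampling**. For every $r$, the optimal energy is of order $m^2\Lambda/\varepsilon^2+m^3/(r\varepsilon)$, and the constant $4$ persists when $r\gg\varepsilon m/\Lambda$ (Theorem 3).

**Related work.** Recent purely private mechanisms based on Fourier features still use Laplace noise [14]. The closest general results are the $K$-norm mechanism of Hardt and Talwar [9] and its refinement by Nikolov [15], whose error is controlled by the Gaussian width of the feature vectors. Together with a covering bound, these already give noise of norm $O(m\sqrt\Lambda/\varepsilon)$ without subsampling, so this order alone is not new. However, they need a separation oracle for the convex hull of the features. Here that means maximizing a trigonometric sum over a ball, for which a net has size exponential in $d$. The method of Chen, Sridharan and Steurer [3] for general workloads likewise takes time polynomial in the size of the universe. To our knowledge, the linear-time mechanism, the exact constant, the lower bounds for Fourier features and the dependence on $r$ are new.

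Several ingredients have precedents. Fitzsimons [6] balances the curvature of a log-likelihood against the log-size of the universe, as we do, in an inefficient mechanism for query release. Zou [17] reaches the same rate by smoothing the input, in time polynomial in the size of the universe. Lin et al. [12] obtain pure privacy by randomizing the output. Dummy messages are standard in the shuffle model [8]. Gaussian mixtures [13] and coordinate subsampling [4] have been studied under approximate privacy.

Our proofs borrow the semi-log-convexity of Gaussian mixtures (see [5]), PAC-Bayesian smoothing as in [1], and the packing method of [9]. Level-set arguments for optimal noise appear in [11].

**Paper outline.** Sections 2 and 3 fix the setting. Section 4 introduces decoy noise and Section 5 adapts it to subsampling. Section 6 proves optimality, with two proofs deferred to the appendices.

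## 2 Sketching with Fourier Features

We identify $\mathbb C^m$ with $\mathbb R^N$, where $N=2m$, with its real inner product, Euclidean norm $\|\cdot\|$ and closed unit ball $\mathbb B$. Pointwise multiplication is written $\odot$. Logarithms are natural, and $c,C$ denote positive absolute constants.

Records lie in $\mathcal B_R=\{x\in\mathbb R^d:\|x\|\le R\}$, where $R$ is public. Projecting each record onto $\mathcal B_R$ beforehand extends all our privacy guarantees to $\mathbb R^d$.

**Definition 1 (Subsampled sketch).** Given public frequencies $\omega_1,\dots,\omega_m\in\mathbb R^d$, let $\Phi(x)=(e^{\mathrm i\omega_j^Tx})_{j\le m}$. For an integer $1\le r\le m$, put $\alpha=r/m$. A *mask* is a uniformly random vector of $\{0,1\}^m$ with exactly $r$ ones. For a dataset $\mathcal X=(x_1,\dots,x_n)$ and independent secret masks $h_i$, set
$$\Sigma(\mathcal X)=\sum_{i=1}^n\Phi(x_i),\qquad \Sigma_H(\mathcal X)=\frac1\alpha\sum_{i=1}^n\Phi(x_i)\odot h_i .$$

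The case $r=m$ is the sketch without subsampling. If $n$ is sensitive, it can be released separately as in [2, Lemma 4].

## 3 Privacy of Additive Noise

For random vectors, write $A\approx_\varepsilon A'$ if, for all measurable $S$,
$$e^{-\varepsilon}\,\mathbb P(A'\in S)\le\mathbb P(A\in S)\le e^{\varepsilon}\,\mathbb P(A'\in S).$$
Parameters add along a chain of such relations. Adding an independent vector to both sides preserves the relation.

A mechanism $\mathcal M$ is *$\varepsilon$-UDP* if $\mathcal M(\mathcal X)\approx_\varepsilon\mathcal M(\mathcal Y)$ whenever the datasets differ by adding or removing one record. We allow the empty dataset. It is *$\varepsilon$-BDP* if the same holds for replacing one record. An $\varepsilon$-UDP mechanism is $2\varepsilon$-BDP.

**Definition 2 (Admissible noise).** A random vector $\xi\in\mathbb R^N$ is *$(r,\varepsilon)$-admissible* if, for an independent mask $h$,
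$$\xi+\alpha^{-1}\Phi(x)\odot h\approx_\varepsilon\xi\qquad\text{for all }x\in\mathcal B_R .$$
We denote by $\mathcal E^*(r,\varepsilon)$ the infimum of $\mathbf E\|\xi\|^2$ over such vectors.

Admissibility is equivalent to $\Sigma_H(\mathcal X)+\xi$ being $\varepsilon$-UDP. The guarantee of [2] therefore reads $\mathcal E^*(r,\varepsilon)\le 8m^3/\varepsilon^2$.

## 4 Private Sketching with Decoys

### 4.1 A Generic Mechanism

In this subsection, $\Phi:E\to\mathbb R^N$ is any feature map on any domain $E$.

**Definition 3 (Decoy model).** A *$(\Delta,\kappa)$-decoy model* is a probability measure $\nu$ together with a measurable $\mathbb R^N$-valued map $\Psi$ satisfying $\|\Psi\|\le\Delta$, such that for each $x\in E$ there is a probability measure $\pi_x$ with
$$\mathbf E_{\pi_x}\Psi=\Phi(x),\qquad \mathrm{KL}(\pi_x\|\nu)\le\kappa .$$

**Definition 4 (Decoy noise).** Given a decoy model, $\varepsilon>0$ and $0<q\le1/2$, put
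$$L=\kappa+\log\frac2q,\qquad \sigma=\frac{\Delta\sqrt{2L}}{\varepsilon},\qquad w=\frac{2L}{\varepsilon}.$$
The *decoy noise* is
$$\xi=G+w\sum_{l=1}^{J}s_l\Psi(Y_l),$$
where $G\sim\mathcal N(0,\sigma^2I_N)$, $\mathbb P(J=k)=(1-q)q^k$ for $k\ge0$, the $s_l$ are uniform signs, and $Y_l\sim\nu$. All these variables are independent and secret.

With probability $1-q$, no decoy is drawn. The next theorem shows that the remaining event suffices for pure privacy.

**Theorem 1.** *The decoy noise is centered and satisfies $\xi+\Phi(x)\approx_\varepsilon\xi$ for all $x\in E$. Moreover,*
$$\mathbf E\|\xi\|^2\le\frac{2\Delta^2L}{\varepsilon^2}\,(N+4qL).$$

*Proof.* Let $\gamma$ be the density of $G$, and let $D=\xi-G$. The density $f(z)=\mathbf E\gamma(z-D)$ of $\xi$ is smooth and positive. Fix any $z$ and put $g=-\nabla\log f(z)$.

Up to a constant factor, $f(y)e^{\|y\|^2/(2\sigma^2)}$ equals $\mathbf E\exp\big(\langle y,D\rangle/\sigma^2-\|D\|^2/(2\sigma^2)\big)$. This is log-convex in $y$ by Hölder's inequality. The tangent inequality for its logarithm at $z$ gives
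$$f(z-v)\ge f(z)\exp\Big(\langle g,v\rangle-\frac{\|v\|^2}{2\sigma^2}\Big)\qquad\text{for all }v.\tag{1}$$

Conditionally on $J\ge1$, the variable $J-1$ has the law of $J$. Hence
$$f(z)=(1-q)\gamma(z)+q\,\mathbf Ef\big(z-ws_1\Psi(Y_1)\big).$$
For either fixed sign $s$, it follows that $f(z)\ge\frac q2\,\mathbf E_\nu f(z-ws\Psi)$. Inserting (1), and using $w^2\Delta^2/(2\sigma^2)=L$, we obtain
$$\log\mathbf E_\nu e^{ws\langle g,\Psi\rangle}\le\log(2/q)+L .$$

The Donsker–Varadhan inequality states that $\mathbf E_\pi F\le\mathrm{KL}(\pi\|\nu)+\log\mathbf E_\nu e^F$ for bounded $F$. With $\pi=\pi_x$ it yields
$$ws\langle g,\Phi(x)\rangle\le\kappa+\log(2/q)+L=2L .$$
Thus $|\langle\nabla\log f(z),\Phi(x)\rangle|\le\varepsilon$ at every point $z$. Integrating along a segment gives $|\log f(z-\Phi(x))-\log f(z)|\le\varepsilon$, which is the privacy claim.

Finally, the random signs cancel the mean and all cross terms. So $\mathbf E\|\xi\|^2\le N\sigma^2+w^2\Delta^2\,\mathbf EJ$, where $w^2\Delta^2=2L\sigma^2$ and $\mathbf EJ\le2q$. ∎

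### 4.2 Random Fourier Features

Gaussian smoothing multiplies each Fourier feature by a known number. This gives a decoy model on the whole ball, with no discretization. Let $W>0$ be an upper bound on $\max_j\|\omega_j\|$.

**Lemma 1.** *Let $t>0$, $\eta^2=t/W^2$ and $\tau^2=\eta^2+R^2/d$. Then $\nu=\mathcal N(0,\tau^2I_d)$ and $\Psi(y)_j=e^{\eta^2\|\omega_j\|^2/2}e^{\mathrm i\omega_j^Ty}$ form a decoy model for the Fourier features on $\mathcal B_R$, with*
$$\Delta^2=e^tm,\qquad\kappa=\frac d2\log\Big(1+\frac{R^2W^2}{td}\Big).$$

*Proof.* We have $|\Psi(y)_j|^2\le e^t$. Take $\pi_x=\mathcal N(x,\eta^2I_d)$. The Gaussian characteristic function gives $\mathbf E_{\pi_x}\Psi=\Phi(x)$. Since $d\eta^2+\|x\|^2\le d\tau^2$,
$$\mathrm{KL}(\pi_x\|\nu)=\frac d2\log\frac{\tau^2}{\eta^2}+\frac{d\eta^2+\|x\|^2}{2\tau^2}-\frac d2\le\frac d2\log\frac{\tau^2}{\eta^2}=\kappa.\qquad∎$$

## 5 Decoy Noise with Feature Subsampling

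A masked record contributes $\Phi(x)$ plus a centered fluctuation. We hide the fluctuation with a second noise. For $\varepsilon'>0$, let $\zeta_{\varepsilon'}$ have $N$ independent coordinates, each with density proportional to $y\mapsto1/\cosh(y/b)$, where $b=m/\sqrt{r\varepsilon'}$. Each coordinate has variance $\pi^2b^2/4$, so
$$\mathbf E\|\zeta_{\varepsilon'}\|^2=\frac{\pi^2m^3}{2r\varepsilon'}\le\frac{5m^3}{r\varepsilon'}.\tag{2}$$

**Lemma 2.** *For every $x$, the vector $F=\alpha^{-1}\Phi(x)\odot h-\Phi(x)$ satisfies $\zeta_{\varepsilon'}+F\approx_{\varepsilon'}\zeta_{\varepsilon'}$.*

*Proof.* Let $p$ be the density of $\zeta_{\varepsilon'}$. Fix $z$ and put $g=-\nabla\log p(z)$. Each real coordinate of $g$ has modulus at most $1/b$, and $-b^{-2}I\preceq\nabla^2\log p\preceq0$. Hence
$$\langle g,F\rangle-\frac{\|F\|^2}{2b^2}\le\log\frac{p(z-F)}{p(z)}\le\langle g,F\rangle .$$
We have $\mathbf EF=0$ and $\|F\|^2=m^2/r-m$. Jensen's inequality therefore gives $\mathbf Ep(z-F)\ge e^{-\varepsilon'/2}p(z)$.

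For the other direction, $\langle g,F\rangle$ is the centered sum of $r$ draws without replacement from the numbers $\alpha^{-1}\Re(\bar g_j\Phi(x)_j)$. These have modulus at most $\sqrt2/(\alpha b)$. Sampling with replacement can only increase the expectation of a convex function of the sum [10, Theorem 4]. Hoeffding's lemma then gives
$$\mathbf Ee^{\langle g,F\rangle}\le\exp\big(r/(\alpha b)^2\big)=e^{\varepsilon'}.\qquad∎$$

**Theorem 2.** *Fix any frequencies, any $r$, and parameters $t>0$, $0<q\le1/2$ and $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_1+\varepsilon_2=\varepsilon$. Let $\xi$ be the decoy noise of Lemma 1 with budget $\varepsilon_1$. Then $\Sigma_H(\mathcal X)+\xi+\zeta_{\varepsilon_2}$ is an unbiased $\varepsilon$-UDP estimate of $\Sigma(\mathcal X)$, and*
$$\mathbf E\|\xi+\zeta_{\varepsilon_2}\|^2\le\frac{4e^tmL(m+2qL)}{\varepsilon_1^2}+\frac{5m^3}{r\varepsilon_2},\qquad L=\frac d2\log\Big(1+\frac{R^2W^2}{td}\Big)+\log\frac2q .$$
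*If $r=m$, one may take $\varepsilon_1=\varepsilon$ and omit both $\zeta_{\varepsilon_2}$ and the second term. Sampling the noise takes $O(md)$ real operations in expectation.*

*Proof.* Lemma 2 and Theorem 1 give
$$\xi+\zeta_{\varepsilon_2}+\Phi(x)+F\;\approx_{\varepsilon_2}\;\xi+\zeta_{\varepsilon_2}+\Phi(x)\;\approx_{\varepsilon_1}\;\xi+\zeta_{\varepsilon_2}.$$
The two noises are independent and centered, so their energies add. If $r=m$, then $F=0$. Each decoy costs $O(md)$ operations, and $\mathbf EJ\le1$. ∎

The gain is already visible at moderate sizes. Take $d=10$, $r=m=1000$, $R=10$, $W^2=40$, $t=1/4$ and $q=1/100$. The energy is then below $2.2\cdot10^8/\varepsilon^2$, against $8\cdot10^9/\varepsilon^2$ for the calibration of [2].

## 6 Optimality of the Noise Level

We now let $m\to\infty$, with $d,R,r,\varepsilon$ depending on $m$. The frequencies are i.i.d. $\mathcal N(0,I_d)$, so $R$ is measured in units of the kernel bandwidth. We assume
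$$0<\varepsilon\le1,\qquad\log m=o(d),\qquad R\ge6\sqrt{\log m},\qquad\Lambda=d\log R=o(m).\tag{3}$$

**Theorem 3.** *Under (3), the following hold with probability tending to one over the frequencies.*

1. *For $1\le r\le m$,*
$$c\Big(\frac{m^2\Lambda}{\varepsilon^2}+\frac{m^3}{r\varepsilon}\Big)\le\mathcal E^*(r,\varepsilon)\le C\Big(\frac{m^2\Lambda}{\varepsilon^2}+\frac{m^3}{r\varepsilon}\Big).$$
2. *If $r\Lambda/(\varepsilon m)\to\infty$, in particular if $r=m$, then*
$$\mathcal E^*(r,\varepsilon)=(4+o(1))\,\frac{m^2\Lambda}{\varepsilon^2}.$$
3. *For every $n\ge2m/\varepsilon$, every $\varepsilon$-UDP or $\varepsilon$-BDP mechanism $\mathcal M$, additive or not, satisfies*
$$\sup_{\mathcal X\in\mathcal B_R^n}\mathbf E\|\mathcal M(\mathcal X)-\Sigma(\mathcal X)\|^2\ge\frac{m^2\Lambda}{128\,\varepsilon^2}.$$

*The noise of Theorem 2 attains the upper bounds in parts 1 and 2.*

### 6.1 The Volume of the Set of Sketches

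Sharpness in [2] rests on Kronecker's theorem, which needs an unbounded domain. The next lemma plays that role on a ball. Put $M=\lceil m/\sqrt\Lambda\rceil$ and
$$\mathcal S=\Big\{\frac1M\sum_{l=1}^M\Phi(x_l):x_1,\dots,x_M\in\mathcal B_R\Big\}.$$

**Lemma 3.** *Under (3), there is a deterministic positive sequence $\delta\to0$ such that, with probability tending to one,*
$$\operatorname{vol}\big(\mathcal S+\delta\sqrt\Lambda\,\mathbb B\big)\ge\tfrac12\operatorname{vol}\big(\sqrt\Lambda\,\mathbb B\big).\tag{4}$$

The proof is in Appendix A.

### 6.2 Two Lower Bounds

The *volume radius* of a set in $\mathbb R^N$ is the radius of a ball of equal volume. The Brunn–Minkowski inequality [7] states that it is superadditive under Minkowski sums of nonempty measurable sets, provided the sum is measurable.

**Lemma 4.** *Under (3) and on the event (4), $\mathcal E^*(m,\varepsilon_0)\ge(4-o(1))m^2\Lambda/\varepsilon_0^2$, uniformly in $0<\varepsilon_0\le2$.*

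*Proof.* Let $\xi$ be $(m,\varepsilon_0)$-admissible with finite energy. Let $\chi$ be independent of $\xi$, with density proportional to $e^{-\|z\|/\beta}$, where $\beta=\sqrt{\delta\Lambda}/\varepsilon_0$. Then
$$\mathbf E\|\chi\|^2=N(N+1)\beta^2=o(m^2\Lambda/\varepsilon_0^2).$$

The density $f$ of $\xi+\chi$ is continuous. It satisfies $f(z+v)\ge e^{-\|v\|/\beta}f(z)$, and admissibility gives $f(z+\Phi(x))\ge e^{-\varepsilon_0}f(z)$. Put
$$A=M\big(\mathcal S+\delta\sqrt\Lambda\,\mathbb B\big),\qquad a=M\varepsilon_0(1+\sqrt\delta).$$
Then $f(z+y)\ge e^{-a}f(z)$ for all $y\in A$. By (4), the volume radius $\rho$ of $A$ is at least $2^{-1/N}M\sqrt\Lambda$.

For $s>0$, let $\ell(s)$ be the volume radius of $\{f>s\}$. Since $\{f>s\}+A\subseteq\{f>e^{-a}s\}$, Brunn–Minkowski gives
$$\ell(e^{-a}s)\ge\ell(s)+\rho\qquad\text{whenever }\ell(s)>0 .$$
The function $\operatorname{vol}(\mathbb B)\,\ell(s)^N$ is a probability density on $(0,\infty)$. Let $S$ have this density, and put $Q=\ell(S)$. A change of variables gives
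$$e^a=\operatorname{vol}(\mathbb B)\int_0^\infty\ell(e^{-a}s)^N\,ds\ \ge\ \mathbf E\Big(1+\frac\rho Q\Big)^N\ \ge\ \Big(1+\frac{\rho}{\sqrt{\mathbf EQ^2}}\Big)^N .$$
The last step is Jensen's inequality for the convex function $y\mapsto(1+\rho/\sqrt y)^N$. Since $a/N\to0$,
$$\sqrt{\mathbf EQ^2}\ge\frac{\rho}{e^{a/N}-1}\ge(1-o(1))\frac{2m\sqrt\Lambda}{\varepsilon_0}.$$

Among sets of a given volume, the centered ball minimizes $\int\|z\|^2dz$. Therefore
$$\mathbf E\|\xi+\chi\|^2=\int_0^\infty\!\!\int_{\{f>s\}}\|z\|^2\,dz\,ds\ge\frac N{N+2}\,\mathbf EQ^2 .$$
As $\chi$ is centered, subtracting $\mathbf E\|\chi\|^2$ completes the proof. ∎

The second bound comes from the masks alone.

**Lemma 5.** *For all sufficiently large $m$, all frequencies, $0<\varepsilon\le1$ and $1\le r\le m/2$, we have $\mathcal E^*(r,\varepsilon)\ge c\,m^3/(r\varepsilon)$.*

The proof is in Appendix B.

### 6.3 Proof of Theorem 3

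Write $V=m^2\Lambda/\varepsilon^2$ and $\vartheta=\varepsilon m/(r\Lambda)$, so that $m^3/(r\varepsilon)=\vartheta V$.

*Upper bounds.* By Gaussian concentration, $W=2\sqrt d$ is valid with probability at least $1-me^{-d/2}\to1$. Apply Theorem 2 with $t=1/\log R$ and $q=1/m$. Under (3), we have $e^t\to1$ and $L=(1+o(1))\Lambda$. The choice $\varepsilon_1=\varepsilon_2=\varepsilon/2$ gives the upper bound of part 1. If $\vartheta\to0$, the choice $\varepsilon_2=\sqrt\vartheta\,\varepsilon$ gives energy at most $(4+o(1))V+5\sqrt\vartheta\,V=(4+o(1))V$.

*Lower bounds in parts 1 and 2.* Work on the event (4). Let $\xi$ be $(r,\varepsilon)$-admissible. By Lemma 2,
$$\xi+\zeta_{\varepsilon'}+\Phi(x)\;\approx_{\varepsilon'}\;\xi+\zeta_{\varepsilon'}+\Phi(x)+F\;\approx_\varepsilon\;\xi+\zeta_{\varepsilon'}.$$
So $\xi+\zeta_{\varepsilon'}$ is $(m,\varepsilon+\varepsilon')$-admissible. If $\vartheta\le1/25$, take $\varepsilon'=\sqrt\vartheta\,\varepsilon$. Lemma 4 and (2) give
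$$\mathbf E\|\xi\|^2\ge\Big(\frac{4-o(1)}{(1+\sqrt\vartheta)^2}-5\sqrt\vartheta\Big)V .$$
The bracket exceeds $1$ for large $m$, and tends to $4$ if $\vartheta\to0$.

If $\vartheta>1/25$, then $r<25m/\Lambda\le m/2$ for large $m$. Lemma 5 then gives $\mathbf E\|\xi\|^2\ge c\vartheta V\ge c(1+\vartheta)V/26$.

*Part 3.* Take a maximal subset of $\mathcal S$ with pairwise distances at least $\sqrt\Lambda/4$. For large $m$, the balls of radius $\sqrt\Lambda/3$ around its points cover $\mathcal S+\delta\sqrt\Lambda\,\mathbb B$. By (4), it has at least $9^m/2$ points.

Choose a multiple $k$ of $M$ in $[m/\varepsilon,2m/\varepsilon]$. Each of these points, multiplied by $k$, is the feature sum of $k$ records. Pad each such dataset with the same $n-k$ further records. The open balls of radius $k\sqrt\Lambda/8$ around the resulting sums are disjoint.

Suppose that all mean squared errors are at most $k^2\Lambda/128$. By Markov's inequality, each dataset sends the output into its own ball with probability at least $1/2$. All these datasets are within $k$ steps of one reference dataset: the padding for UDP, and any one of them for BDP. On the reference dataset, each ball therefore has probability at least $e^{-k\varepsilon}/2\ge e^{-2m}/2$. The total is at least $(9/e^2)^m/4$, which exceeds $1$ for large $m$. This contradiction proves part 3. ∎

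**Summary.** Table 1 collects the guarantees under (3).

| Noise | Features per record | Size of the noise | Sampling |
|---|---|---|---|
| Laplace [2] | any $r$ | energy $8m^3/\varepsilon^2$ | $O(m)$ |
| $K$-norm type [9, 15] | $r=m$ | norm $O(m\sqrt\Lambda/\varepsilon)$ | separation oracle |
| Theorem 2 | $r\gg\varepsilon m/\Lambda$ | energy $(4+o(1))m^2\Lambda/\varepsilon^2$ | $O(md)$ |
| Theorem 2 | any $r$ | energy $O\big(m^2\Lambda/\varepsilon^2+m^3/(r\varepsilon)\big)$ | $O(md)$ |

*Table 1: Additive noise for $\varepsilon$-UDP. The third row has the optimal constant and the fourth has the optimal order.*

## 7 Discussion and Perspectives

**Total error.** For centered noise, the mean squared error of the released sum is the noise energy plus the mask variance $nm(m-r)/r$. Our mechanism reduces the first term and leaves the second as in [2]. Subsampling requires no extra Laplace noise. For optimal noise, it is asymptotically free when $r\gg\varepsilon m/\Lambda$ and costs an unbounded factor when $r\ll\varepsilon m/\Lambda$.

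**Other feature maps.** On a finite domain $E$, one can take $\nu$ uniform, $\Psi=\Phi$ and $\pi_x$ a point mass, which gives $\kappa=\log|E|$. Theorem 1 thus also covers quantized features of records stored with finitely many bits. We have not determined the optimal noise for quantized or quadratic features.

**Open challenges.** The constant $4$ is proved optimal only among additive noises and only under (3). The leading constant remains open when $r$ is of order $\varepsilon m/\Lambda$ or smaller. Our analysis also assumes exact real arithmetic, and a finite-precision implementation would need its own proof.

## A Proof of the Volume Estimate

*Proof of Lemma 3.* Let $\theta$ be uniform in $\mathbb B$. We show that $\sqrt\Lambda\,\theta$ is typically close to $\mathcal S$.

Put $p=\lceil17\log m\rceil=o(d)$ and split $\mathbb R^d=\mathbb R^{d-p}\times\mathbb R^p$. Accordingly, write $\omega_j=(\omega_j',\omega_j'')$ and $\Phi(x,v)=\Phi'(x)\odot\Phi''(v)$. The random maps $\Phi'$ and $\Phi''$ are independent.

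**Step 1: many nearly orthogonal features.** Let $T$ be a maximal $(\log R)$-separated subset of the ball of radius $R/2$ in $\mathbb R^{d-p}$. Comparing volumes gives
$$\Big(\frac R{2\log R}\Big)^{d-p}\le|T|\le\Big(1+\frac R{\log R}\Big)^{d-p}.$$
Since $R\to\infty$, we have $(1-o(1))\Lambda\le\log|T|\le\Lambda$ for large $m$.

For distinct $x,y\in T$, the inner product $\langle\Phi'(x),\Phi'(y)\rangle$ is a sum of $m$ independent cosines, each of mean at most $e^{-(\log R)^2/2}$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\Lambda}$ all these inner products are at most
$$me^{-(\log R)^2/2}+\sqrt{6m\Lambda}=o(m).$$
Fix such a $\Phi'$. All estimates below are uniform in this choice. We now have $\|\Phi'(x)-\Phi'(y)\|^2\ge(2-o(1))m$ for distinct $x,y\in T$.

The Sudakov–Fernique inequality [16, Theorem 7.2.11] states that a centered Gaussian process with larger $L^2$ increments has a larger expected maximum. Compare with $|T|$ independent Gaussians of variance $(1-o(1))m$. For a standard Gaussian $g\in\mathbb R^N$, this gives
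$$\mathbf E\max_{x\in T}\langle g,\Phi'(x)\rangle\ge(1-o(1))\sqrt{2m\Lambda}.$$
Since $\mathbf E\|g\|\le\sqrt{2m}$ and $\mathbf E\|\theta\|=N/(N+1)$, polar coordinates give
$$\mathbf E\max_{x\in T}\langle\theta,\Phi'(x)\rangle\ge(1-o(1))\sqrt\Lambda.\tag{5}$$

**Step 2: averaging over ideal phases.** Let $\mathbb T$ be the unit circle. For $\varphi\in\mathbb T^m$, let $U(\theta,\varphi)$ be the vector in $\{\varphi\odot\Phi'(x):x\in T\}$ with the largest inner product with $\theta$, with ties broken by a fixed order on $T$. Put $u(\theta)=\mathbf E_\varphi U(\theta,\varphi)$, where $\varphi$ is uniform. Multiplication by $\varphi$ is an isometry, so (5) gives
$$\mathbf E\langle\theta,u(\theta)\rangle\ge(1-o(1))\sqrt\Lambda .$$

We next bound $\|u(\theta)\|$. For a uniform angle $\psi$, we have $\mathbf Ee^{s\cos\psi}\le e^{s^2/4}$. Hence $\mathbf E_\varphi e^{s\langle y,\varphi\odot\Phi'(x)\rangle}\le e^{s^2/4}$ for every unit vector $y$ and every $x\in T$. It follows that
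$$\langle y,u(\theta)\rangle\le\mathbf E_\varphi\max_{x\in T}\langle y,\varphi\odot\Phi'(x)\rangle\le\inf_{s>0}\Big(\frac\Lambda s+\frac s4\Big)=\sqrt\Lambda .$$
Thus $\|u(\theta)\|\le\sqrt\Lambda$. Expanding the square gives
$$\mathbf E\|u(\theta)-\sqrt\Lambda\,\theta\|^2\le2\Lambda-2(1-o(1))\Lambda=o(\Lambda).\tag{6}$$

**Step 3: realizing the phases by records.** There are vectors $v_1,\dots,v_M\in\mathbb R^p$ of norm $R/2$ whose pairwise cosines have modulus at most $1/2$. Indeed, rescaled random sign vectors fail to have this property with probability at most $m^2e^{-p/8}<1$.

For $l\ne l'$ and integers $a,b$, we then have $\|av_l+bv_{l'}\|^2\ge R^2(a^2+b^2)/8$. The $(a,b)$ Fourier coefficient of the law of $(\Phi''(v_l)_j,\Phi''(v_{l'})_j)$ is therefore
$$e^{-\|av_l+bv_{l'}\|^2/2}\le m^{-2(a^2+b^2)},$$
where we used $R^2\ge36\log m$. This law has density $1+O(m^{-2})$ with respect to the uniform law on $\mathbb T^2$. By independence over $j$, the pair $(\Phi''(v_l),\Phi''(v_{l'}))$ is within total variation $O(1/m)$ of two independent uniform elements of $\mathbb T^m$.

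Put $U_l=U(\theta,\Phi''(v_l))$. It equals $\Phi(x,v_l)$ for some $x\in T$, and $(x,v_l)\in\mathcal B_R$. So $\bar U=M^{-1}\sum_lU_l$ belongs to $\mathcal S$.

Fix $\theta$. Each product $\langle U_l-u(\theta),U_{l'}-u(\theta)\rangle$ has modulus at most $4m$. For $l\ne l'$, it would have mean zero under independent uniform phases, so its actual mean is $O(1)$. Hence
$$\mathbf E_{\Phi''}\|\bar U-u(\theta)\|^2\le4m/M+O(1)=o(\Lambda).\tag{7}$$

**Conclusion.** By (6) and (7), there is a deterministic positive sequence $\delta\to0$ with
$$\mathbf E_{\Phi''}\mathbf E_\theta\operatorname{dist}(\sqrt\Lambda\,\theta,\mathcal S)^2\le\delta^3\Lambda .$$
By Markov's inequality, the inner expectation is at most $\delta^2\Lambda/2$ with probability at least $1-2\delta$. On that event, a second use of Markov's inequality shows that at least half of $\sqrt\Lambda\,\mathbb B$ lies within distance $\delta\sqrt\Lambda$ of $\mathcal S$. This proves (4). ∎

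## B Proof of the Lower Bound with Subsampling

*Proof of Lemma 5.* For $y\in\mathbb R^m$, let $\hat\mu(y)=\mathbf E_he^{\mathrm i\langle y,h\rangle}$, and let $g\sim\mathcal N(0,I_m)$. We first find $a>0$ such that
$$a^2\le C\varepsilon/r\qquad\text{and}\qquad\mathbb P\big(|\hat\mu(ag)|>e^{-2\varepsilon}\big)\le e^{-c_0m},\tag{8}$$
where $c_0>0$ is an absolute constant. Put $K=20480$.

**Case $r\ge4K\varepsilon$.** Take $a^2=K\varepsilon/r\le1/4$. Since $\mathbb P(1/4\le g_j\le2)>0.37$, both sets $I_\pm=\{j:1/4\le\pm g_j\le2\}$ have at least $m/4$ elements, except with probability exponentially small in $m$. Fix such a $g$.

As $2r\le m$, we can generate $h$ by drawing $r$ disjoint pairs $(i_l,j_l)$ uniformly in sequence, and keeping one index of each pair by a fair coin. Averaging over the coins gives
$$|\hat\mu(ag)|\le\mathbf E\prod_{l=1}^r\big|\cos\big(a(g_{i_l}-g_{j_l})/2\big)\big| .$$
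Before each of the first $\lceil r/8\rceil$ draws, at most $m/8$ indices have been used. Given the past, the next pair therefore meets both $I_+$ and $I_-$ with probability at least $1/32$. In that case the argument of the cosine has modulus in $[a/4,1]$, so the factor is at most $1-a^2/40$. Hence
$$|\hat\mu(ag)|\le(1-a^2/1280)^{r/8}\le e^{-ra^2/10240}=e^{-2\varepsilon}.$$

**Case $r<4K\varepsilon$.** Take $a=3$, so that $a^2\le36K\varepsilon/r$. Since $\mathbf Ee^{3\mathrm ig_j}=e^{-9/2}$, Hoeffding's inequality gives $|\sum_je^{3\mathrm ig_j}|\le m/10$, except with probability exponentially small in $m$. Draw the indices of $h$ in sequence and condition on the first $r-1$. As $r$ is bounded, for large $m$ we get
$$|\hat\mu(3g)|\le\frac{m/10+r}{m-r}\le e^{-2}\le e^{-2\varepsilon}.$$
This proves (8).

**Conclusion.** Let $\xi$ be $(r,\varepsilon)$-admissible, and put $Z=\alpha\Re\xi\in\mathbb R^m$ and $k=\lfloor c_0m/(2\varepsilon)\rfloor$. Since $\Phi(0)=(1,\dots,1)$, adding $k$ copies of the record $0$ gives
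$$Z+h_1+\dots+h_k\approx_{k\varepsilon}Z .$$
Apply this to the positive function $\psi(z)=e^{-a^2\|z\|^2/2}=\mathbf E_ge^{\mathrm ia\langle g,z\rangle}$. Using (8),
$$e^{-k\varepsilon}\,\mathbf E\psi(Z)\le\mathbf E\psi(Z+h_1+\dots+h_k)\le\mathbf E_g|\hat\mu(ag)|^k\le e^{-2k\varepsilon}+e^{-c_0m}\le2e^{-2k\varepsilon}.$$
By Jensen's inequality, $\mathbf E\psi(Z)\ge\exp(-a^2\alpha^2\,\mathbf E\|\xi\|^2/2)$. For large $m$, we therefore have
$$\mathbf E\|\xi\|^2\ge\frac{2(k\varepsilon-\log2)}{a^2\alpha^2}\ge\frac{c_0m}{2}\cdot\frac r{C\varepsilon}\cdot\frac{m^2}{r^2}=c\,\frac{m^3}{r\varepsilon}.\qquad∎$$
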